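# Exact Agreement among Enemies over Signed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when hostility can produce exact agreement in the signed gossip model of Shi, Proutiere, Johansson, Baras and Johansson. Friends who meet move to their midpoint, and enemies who meet move apart with strength $\beta$. Friends alone can reach exact agreement from every initial value only if the friendship graph is connected and the number $n$ of nodes is a power of two. We show that enemies can remove both restrictions.

Consider a complete signed graph with at least one negative link and sixteen mutual friends, and let $\beta=p/q$ be in lowest terms. Beliefs agree exactly after an almost surely finite time, from every initial value, if and only if three conditions hold: the graph is not strongly balanced, every odd prime factor of $n$ divides $q$, and either the friendship graph is connected or $p$ is a power of two. The criterion extends to every connected graph containing one of two patterns on at most eighteen nodes. For $n\ge18$ and real $\beta>0$, some signed graph on $n$ nodes reaches exact agreement if and only if $1/n\in\mathbb Z[1/2,\beta]$.

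We also prove that, on any connected signed graph where friends alone cannot agree exactly, beliefs diverge from almost all initial values for every $\beta$ outside a set of finite measure. If the graph contains one of the two patterns, beliefs nevertheless converge for an open dense set of $\beta$.

## 1 Introduction

### 1.1 Motivation

Suppose that a society consists of several camps, with friendship inside each camp and hostility between camps. Meetings of friends do not change the average belief of a camp. Every meeting across camps pushes two people further apart. One would expect such a society never to agree, and its expected beliefs do diverge.

A person who retreats from one enemy may, however, approach another. It is therefore reasonable to ask whether repulsion can accomplish something that attraction cannot. We study the strongest form of this question: *when do enemies make exact agreement in finite time possible?* The answer involves structural balance and, less predictably, the prime factors of the network size and of the repulsion strength.

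### 1.2 Related Work

The model is due to Shi et al. (2016a); see also Shi et al. (2013). Their convergence results assume a connected positive graph. For the deterministic version, the survey of Shi, Altafini and Baras (2019) notes that a disconnected positive graph forces divergence at any repulsion strength. Structural balance (Cartwright and Harary 1956, Davis 1967) enters Shi et al. (2016a) only after beliefs are confined to an interval. It is also central in the model of Altafini (2013), whose negative update is different.

Shi et al. (2016a) observe that if some sequence of positive updates averages the network exactly, then almost sure convergence survives any repulsion. They conjecture that this condition is necessary for such robustness. Shi et al. (2016b) prove that midpoint gossip can average all initial values exactly if and only if $n$ is a power of two. Coviello Gonzalez and Chrobak (2018) use congruences to characterize the individual dyadic vectors that midpoint gossip can average on a complete graph. These are the results closest to ours.

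When weights may be designed step by step, finite-time averaging is possible on every connected graph (Ko and Gao 2009, Hendrickx et al. 2015). Here the weights are prescribed. The question is then whether some product of given matrices vanishes, a problem that is undecidable in general (Paterson 1970).

For random products of singular and invertible $2\times2$ matrices with nonnegative determinants, Duarte et al. (2025) show that, in the absence of a dominated splitting, the Lyapunov exponent becomes $-\infty$ after arbitrarily small perturbations. We find similar behavior in arbitrarily high dimension, along the single parameter $\beta$.

### 1.3 Contribution

Our exact agreement results concern midpoint updates between friends, since no other positive weight permits exact agreement.

- For connected graphs containing sixteen mutual friends with a small unbalanced attachment, we determine all rational $\beta$ that give exact agreement.
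- For complete graphs with sixteen mutual friends, strong balance is the only structural obstruction to almost sure convergence. Two hostile camps cannot be brought to agree from all initial values, whereas three or more can.
- For $n\ge18$, we determine all real $\beta>0$ for which some signed graph on $n$ nodes agrees exactly. One negative link always suffices.
- We prove the robustness conjecture of Shi et al. (2016a) for every connected signed graph.

The main construction turns the sixteen friends into a small calculating device. Storing a signed number as the difference of two quantities is the familiar dual-rail encoding. Producing a prescribed number by successive mixing recalls binary dilution in microfluidics (Thies et al. 2008). The difficulty here is that there is no external supply: each calculation weakens the stored numbers, while the disagreement between camps stays intact. We overcome this by an iteration in which precision improves faster than the stored numbers decay, and which ends after finitely many rounds.

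### 1.4 Paper Organization

Section 2 describes the model and three obstructions to exact agreement. Section 3 gives conditions under which there are no others. Section 4 treats asymptotic convergence and divergence, and Section 5 concludes. The longer proofs are in the Appendix.

### Notation and Terminology

A prime denotes transposition. We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector, and
$$r_{ij}=e_i-e_j,\qquad U=\mathbf 1\mathbf 1'/n,\qquad H=\{x:\mathbf 1'x=0\},\qquad z=1+2\beta .$$
The ring of dyadic rationals is $\mathbb D=\mathbb Z[1/2]$. The number $1$ counts as a power of two. A set of *mutual friends* is a clique of positive links.

## 2 Opinion Dynamics and Exact Agreement

### 2.1 Positive and Negative Dynamics

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a signed graph on $n\ge3$ nodes, with positive and negative graphs $\mathsf G_{\rm pst}$ and $\mathsf G_{\rm neg}$. One link is selected at each time, independently and with a fixed distribution. The following is assumed throughout.

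**Assumption 1.** $\mathsf G$ is connected, it has a negative link, and each link has positive selection probability.

Fix $\alpha\in[0,1]$ and $\beta>0$. A positive link has weight $\theta=\alpha$, and a negative link has weight $\theta=-\beta$. When $\{i,j\}$ is selected, the *flow* $\theta(x_j-x_i)$ is added to $x_i$ and subtracted from $x_j$. The belief vector is thus multiplied by $W_{ij}=I-\theta r_{ij}r_{ij}'$. For a negative link,
$$W_{ij}^N=I+\tfrac12(z^N-1)\,r_{ij}r_{ij}'.\tag{1}$$

Put $\mathfrak X(k)=\max_{i,j}|x_i(k)-x_j(k)|$. Beliefs *converge* if $\mathfrak X(k)\to0$ and *diverge* if $\mathfrak X(k)\to\infty$.

### 2.2 Exact Agreement

A *schedule* is a finite sequence of links, identified with the product of its update matrices.

**Definition 1.** The network reaches *exact agreement* if some schedule equals $U$.

Such a schedule almost surely occurs in the random selection process, and the waiting time has an exponential tail. From then on, every belief equals the initial average. If no such schedule exists, the initial values that can ever be equalized lie in a countable union of proper subspaces. Definition 1 therefore describes almost sure finite-time agreement, and it does not depend on the selection probabilities.

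### 2.3 Three Obstructions

The graph is *strongly balanced* if $\mathsf V$ splits into two nonempty sets $\mathsf V_1,\mathsf V_2$ such that the negative links are exactly the links between them.

**Proposition 1.**

(i) *If $\mathsf G$ is strongly balanced, then for every $\alpha$ and $\beta$ there is a nonempty open set of initial values from which no sample path converges.*

(ii) *Exact agreement requires $\alpha=1/2$ and $1/n\in\mathbb D[\beta]$.*

(iii) *If $\mathsf G_{\rm pst}$ is disconnected, exact agreement also requires $1/\beta\in\mathbb D[\beta]$.*

*Proof.* If $\min_{\mathsf V_1}x_i-\max_{\mathsf V_2}x_i$ is positive, no update decreases it. This gives (i).

For $\alpha\ne1/2$, all updates are invertible. For $\alpha=1/2$, each entry of a schedule is a polynomial in $\beta$ over $\mathbb D$. This gives (ii).

If $i$ and $j$ lie in different positive components, the $(i,j)$ polynomial vanishes at $0$. Hence $1/n=\beta f(\beta)$ for some $f$ over $\mathbb D$, and $1/\beta=nf(\beta)$. ∎

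## 3 Finite-Time Convergence

### 3.1 The Arithmetic Criterion

We use the following local condition. It involves at most eighteen nodes and places no further restriction on the rest of the graph.

**Assumption 2.** There is a set $\mathsf S$ of sixteen mutual friends for which at least one of the following holds.

(a) Some node $v\notin\mathsf S$ has both a friend and an enemy in $\mathsf S$.

(b) There are distinct $u,v\notin\mathsf S$ and distinct $a,c\in\mathsf S$ such that $\{u,v\},\{u,a\},\{v,a\},\{v,c\}$ are negative links.

**Theorem 1 (Arithmetic Criterion).** *Let Assumption 2 hold, let $\alpha=1/2$, and let $\beta=p/q$ with $p,q$ coprime positive integers. Exact agreement is reached if and only if both of the following hold:*

(C1) *every odd prime factor of $n$ divides $q$;*

(C2) *$\mathsf G_{\rm pst}$ is connected or $p$ is a power of two.*

The size of $\beta$ plays no role. For example, take sixteen friends and two further people who are hostile to all of them and to each other. These eighteen people almost surely reach exact agreement when $\beta=2/3$ or $\beta=1024/3$. They do not when $\beta=5/3$ or $\beta=1/1024$.

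### 3.2 Structural Balance

On complete graphs, Assumption 2 reduces to a classical notion.

**Theorem 2 (Two Camps).** *Let $\mathsf G$ be complete and contain sixteen mutual friends. The following are equivalent.*

(i) *$\mathsf G$ is not strongly balanced.*

(ii) *Assumption 2 holds.*

(iii) *Exact agreement is reached for some $(\alpha,\beta)$.*

(iv) *For some $(\alpha,\beta)$, beliefs converge almost surely from all initial values.*

This separates the strong balance of Cartwright and Harary from the weak balance of Davis, which allows any number of camps. It also shows that sixteen friends can bring an arbitrarily large population to exact agreement when every other pair is hostile.

**Remark 1.** The number sixteen comes from the proof, but some size hypothesis is needed. Take a triangle whose only negative link is $\{1,3\}$. It is not strongly balanced, and $\beta=1/3$ satisfies (C1) and (C2). Yet for $\alpha=1/2$ the set $\{x_1\ge x_2\ge x_3,\ x_1>x_3\}$ is invariant, so exact agreement fails.

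### 3.3 Real Strengths: One Negative Link

The next result extends the power-of-two theorem of Shi et al. (2016b) to every real repulsion strength.

**Theorem 3.** *Let $n\ge18$, $\alpha=1/2$, and let $\beta>0$ be real. The following are equivalent.*

(i) *Some signed graph on $n$ nodes reaches exact agreement.*

(ii) *The complete graph on $n$ nodes with exactly one negative link reaches exact agreement.*

(iii) *$1/n\in\mathbb Z[1/2,\beta]$.*

### 3.4 Examples

Two small networks with $\alpha=1/2$ exhibit these effects and can be checked by hand. It suffices to follow vectors in $H$.

**Example 1 (Five Nodes).** Take the positive cycle $1,2,3,4$, positive links $\{1,5\}$ and $\{3,5\}$, and the negative link $\{1,3\}$ with $\beta=1/5$. Four updates average the cycle, leaving a multiple of $(-2,-2,-2,-2,8)$. The links $\{1,5\},\{1,3\},\{3,5\}$ then produce
$$(3,-2,-2,-2,3),\qquad(4,-2,-3,-2,3),\qquad(4,-2,0,-2,0).$$
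Averaging the cycle again gives zero. A schedule of length eleven therefore equals $U$.

**Example 2 (Four Hostile Couples).** Let $\mathsf V=\mathbb Z_2^2\times\{0,1\}$. The nodes $(i,0)$ and $(i,1)$ are friends, and all other pairs are enemies. Let $\beta\approx1.19$ solve $2\beta^3=2\beta+1$.

Decompose $x$ according to the characters $\chi$ of $\mathbb Z_2^2$, writing each component as $x_{(i,0)}=s\chi(i)$, $x_{(i,1)}=t\chi(i)$. Averaging the couples makes $s=t$ and removes the trivial character.

For a nontrivial $\chi$, choose nonzero $j,l$ with $\chi(j)=-1$ and $\chi(l)=1$. Apply in turn the three matchings
$$\{(i,0),(i+j,0)\},\qquad\{(i,0),(i+l,1)\},\qquad\{(i,1),(i+j,1)\},\qquad i\in\mathbb Z_2^2 .$$
Each preserves the decomposition. Together they send $(s,t)=(1,1)$ to $(z+2\beta^2,\ z-2z\beta^2)$, whose sum is $2z-4\beta^3=0$. Averaging the couples now removes $\chi$. Treating all three characters gives exact agreement in forty steps, although $\mathsf G_{\rm pst}$ has four components.

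## 4 Almost Sure Convergence/Divergence

### 4.1 Robustness to Negative Links

The following theorem does not need Assumption 2.

**Theorem 4 (Robustness).** *Let $\alpha=1/2$, and suppose that no schedule of positive links equals $U$. Then, for every $\beta$ outside a set of finite Lebesgue measure, beliefs diverge almost surely from almost all initial values.*

Shi et al. (2016a, Lemma 4) prove divergence for large $\beta$ when $\alpha\ne1/2$. Theorem 4 settles the remaining case. Almost sure convergence for all $\beta$ and all initial values is therefore equivalent to exact agreement by positive links alone, as they conjectured.

### 4.2 Dense Windows of Convergence

**Theorem 5.** *Under Assumption 2, there is an open set $\mathcal A\subset(0,1)\times(0,\infty)$ such that:*

(i) *for $(\alpha,\beta)\in\mathcal A$, beliefs almost surely converge exponentially fast from all initial values;*

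(ii) *$\{\beta:(1/2,\beta)\in\mathcal A\}$ is dense in $(0,\infty)$.*

In particular, convergence among hostile camps survives small changes of both parameters.

Suppose in addition that $\mathsf G_{\rm pst}$ is disconnected or that $n$ is not a power of two. Then Theorems 4 and 5 both apply at $\alpha=1/2$. The strengths that give divergence form a nowhere dense set whose complement has finite measure.

**Remark 2.** If $\mathsf G_{\rm pst}$ is disconnected, a nonzero vector in $H$ that is constant on its components has Rayleigh quotient above one for the mean update matrix. Expected beliefs therefore diverge from almost all initial values for every $\beta>0$. Mean and mean-square criteria cannot detect the convergence found here.

### 4.3 Bounded Beliefs

In the constrained model of Shi et al. (2016a, Section 5), beliefs are clipped to an interval, say $[-1,1]$. At each meeting, either one endpoint or both endpoints update, and each possibility has positive probability. Their Theorem 5 gives clustering at the boundary for complete weakly balanced graphs when $\beta$ is large. They describe that restriction on $\beta$ as technical, but it cannot be removed.

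**Proposition 2.** *Let $\mathsf G$ be complete and consist of at least three camps, with positive links inside camps and negative links between them. Suppose that one camp has at least sixteen members. Then there is a nonempty open set of $(\alpha,\beta)$ for which the constrained beliefs converge to an interior consensus with positive probability, from all initial values sufficiently close to zero.*

## 5 Conclusions

Repulsion can create an agreement that attraction alone cannot reach. For complete graphs with sixteen mutual friends and rational $\beta$, the obstructions to exact agreement at $\alpha=1/2$ are strong balance and two divisibility conditions.

We have not classified graphs without a large friendly clique, nor irrational algebraic strengths on a general graph. We also give no useful bound on the time to agreement or on the width of the windows in Theorem 5. The constructed schedules are long, so the time may be very large and the windows very narrow.

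## Appendix: Proofs of Statements

In Parts A–F we take $\alpha=1/2$, except where Theorem 2 refers to general parameters.

### A. The Register Lemma

Split $\mathsf S$ into eight ordered pairs $(i^+,i^-)$, called *registers*. Register $i$ has *content* $(x_{i^+}-x_{i^-})/2$ and *midpoint* $(x_{i^+}+x_{i^-})/2$. It is *empty* if its content is zero. We may swap the labels in a pair at any time, which changes the sign of its content.

Positive updates provide three operations.

- *Erasing* $i$: updating $\{i^+,i^-\}$ empties the register and keeps its midpoint.
- *Straight mixing* of $i,j$: updating $\{i^+,j^+\}$ and $\{i^-,j^-\}$ sends contents $(w,t)$ to $\big(\frac{w+t}2,\frac{w+t}2\big)$.
- *Crossed mixing* of $i,j$: updating $\{i^+,j^-\}$ and $\{i^-,j^+\}$ sends contents $(w,t)$ to $\big(\frac{w-t}2,\frac{t-w}2\big)$.

Either mixing replaces the two midpoints by their average. Contents and midpoints thus evolve independently. Mixing is straight unless stated otherwise.

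**Lemma 1 (Register).** *Two registers with contents $(w,t)$, aided by an empty third register that is returned empty, admit the following transformations.*

(i) *$(w,t)$ can be changed to $(w/2,t)$, to $(w,t/2)$, or to $\big(w/4,(t\pm w)/4\big)$.*

(ii) *$(w,0)$ can be changed to $(0,m2^{-k}w)$ for any integers with $h\ge0$, $|m|<2^h$ and $k\ge3h$.*

(iii) *If $w,t$ are rational and not both zero, one register can be emptied and the other made to hold a number $g>0$ with $\mathbb Dg=\mathbb Dw+\mathbb Dt$.*

*Using all eight registers, we can also perform a reset.*

(iv) *From any state in which two registers hold $w,t$, all midpoints can be equalized so that these registers hold $w/8,t/8$ and the others are empty.*

*Proof.* (i) To halve a content, mix it with the empty register and erase the latter. For the last transformation, halve $t$, then mix $w$ with the empty register. Mix the resulting copy $w/2$ with $t/2$, straight or crossed. Erase the third register and halve the first.

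(ii) The transformations in (i) double the ratio $t/w$ while halving $w$, and add $\pm1$ to the ratio while quartering $w$. Reading the binary digits of $|m|$ therefore produces $(2^{-k'}w,\ m2^{-k'}w)$ with $k'\le3h$. Halve the second content as needed and erase the first.

(iii) Run the subtractive Euclidean algorithm, using (i) with either register in the role of $t$. Each step also divides both contents by four. This affects neither termination nor the $\mathbb D$-module they generate.

(iv) Number the two registers $1,2$ and erase the others. Mix $(1,3),(5,7),(1,5),(3,7)$, and then $(2,4),(6,8),(2,6),(4,8)$. The odd registers now hold $w/4$ and share a midpoint. The even registers hold $t/4$ and share a midpoint.

Mix $(1,2),(5,6),(7,8)$ straight and $(3,4)$ crossed. All midpoints are now equal, and the first four contents are
$$\frac{w+t}8,\qquad\frac{w+t}8,\qquad\frac{w-t}8,\qquad\frac{t-w}8 .$$
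Mix $(1,3)$ and $(2,4)$, and erase registers $3,\dots,8$. ∎

### B. The Charging Lemma

We begin with an algebraic counterpart of the Triangle Lemma of Shi et al. (2016a). It remains valid over $\mathbb Q(\beta)$ when $\beta$ is an indeterminate.

**Lemma 2.** *For every nonzero $x\in H$ and every link $\{i,j\}$, some schedule $W$ satisfies $r_{ij}'Wx\ne0$.*

*Proof.* The span $Z$ of all vectors $Wx$, including $x$, is invariant under updates. If some $y\in Z$ has $r_e'y\ne0$ for a link $e$, then $W_ey-y\in Z$ gives $r_e\in Z$. This applies to some link because $x$ is not constant. It then applies to each adjacent link $f$, since $r_f'r_e=\pm1$. By connectivity, $r_{ij}\in Z$, so $r_{ij}'$ does not vanish on $Z$. ∎

Let $\mathcal O(x)$ be the closure of $\{sWx: s\in\mathbb R,\ W\text{ a schedule}\}$. The next lemma says that almost all disagreement can be concentrated on two friends.

**Lemma 3 (Charging).** *Under Assumption 2, for every nonzero $x\in H$, the set $\mathcal O(x)$ contains $r_{ij}$ for some distinct $i,j\in\mathsf S$.*

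*Proof.* The set $\mathcal O=\mathcal O(x)$ is invariant under scalar multiples of schedules and under their limits. Two consequences will be used.

First, by Lemma 2 and (1), it contains $r_e$ for every negative link $e$. Second, it is invariant under averaging over any set of nodes connected by positive links within the set. Indeed, cyclic updates of those links converge to that averaging.

*Case (a).* Let $s_1\in\mathsf S$ be an enemy of $v$, let $s_2\in\mathsf S$ be a friend of $v$, and take three further members $s_3,i,j$. Starting from $r_{vs_1}$, update $\{v,s_2\},\{s_2,i\},\{s_1,s_3\},\{s_3,j\}$. Then $x_i=1/4$ and $x_j=-1/4$. The other beliefs in $\mathsf S\cup\{v\}$ sum to zero. Averaging them leaves $r_{ij}/4$.

*Case (b).* We proceed in three steps.

Step 1. Starting from $r_{uv}$, update $\{u,a\}$ and $\{v,c\}$ to obtain $(1+\beta)r_{uv}+\beta r_{ca}$. Take $(c,a)$ as a register, mix it with another register, and erase it. Fourteen members of $\mathsf S$ now hold zero. Pair these afresh so that the partner $\bar a$ of $a$ is not $c$.

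All midpoints are zero. With $\kappa=\beta/(2+2\beta)$, Lemma 1(ii) gives
$$r_{uv}+\delta r_{a\bar a}\in\mathcal O\quad\text{whenever}\quad\delta=\kappa m2^{-4h},\ \ |m|<2^h.\tag{2}$$
Every small $\eta\ne0$ is within $O(|\eta|^{4/3})$ of such a $\delta$. To see this, take the largest $h$ with $|\eta/\kappa|<2^{-3h}$ and round toward zero.

Step 2. By (1), $2z^{-N}W_{ua}^NW_{vc}^N\to r_{ua}r_{ua}'+r_{vc}r_{vc}'$. Applying this limit to (2) gives
$$w_0-\delta r_{ua}\in\mathcal O,\qquad w_0:=r_{ua}-r_{vc}.$$
Since $r_{va}'w_0=0$ and $r_{va}'r_{ua}=1$, updating $\{v,a\}$ exactly $N$ times gives
$$w_0-\delta r_{ua}-\tfrac12(z^N-1)\delta\,r_{va}\in\mathcal O .$$
For any real $\tau$, Step 1 provides admissible $\delta_N\to0$ with $z^N\delta_N\to-2\tau$. Hence $w_0+\tau r_{va}\in\mathcal O$. It follows that $\mathcal O$ contains the plane $\Pi=\operatorname{span}(w_0,r_{va})$.

Step 3. Let $\Gamma=\operatorname{span}(r_{va},r_{vc})$. From $r_{va}'w_0=0$ and $r_{vc}'w_0=-2$ we get $\Pi\cap\Gamma^\perp=\{0\}$. Thus $\Pi=\{y+\psi(y):y\in\Gamma\}$ for a linear map $\psi:\Gamma\to\Gamma^\perp$.

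The matrix $T=W_{va}W_{vc}$ fixes $\Gamma^\perp$ pointwise and preserves $\Gamma$. A negative update strictly increases the Euclidean norm of every vector that it moves. Hence $T$ strictly expands every nonzero vector of $\Gamma$, and $T^{-1}$ is a strict contraction there. For $y\in\Gamma$,
$$\mathcal O\ni T^N\big(T^{-N}y+\psi(T^{-N}y)\big)=y+\psi(T^{-N}y)\longrightarrow y .$$
Therefore $\Gamma\subset\mathcal O$. In particular, $r_{ca}=r_{va}-r_{vc}\in\mathcal O$. ∎

### C. Proof of Theorem 1

Since $\mathbb D[p/q]=\mathbb Z[1/(2q)]$, necessity follows from Proposition 1. Now assume (C1) and (C2).

*Claim.* Every rational $x\in H$ is sent to zero by some schedule.

The claim suffices. Schedules are rational matrices, so one that annihilates several vectors of a rational basis of $H$ can be prolonged to annihilate the next. A schedule that annihilates $H$ equals $U$, because it fixes $\mathbf 1$.

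Call a link *good* if $1/\theta\in\mathbb D$. By (C2), the good links connect $\mathsf V$. List the $J=n-16$ nodes outside $\mathsf S$ as $j_1,\dots,j_J$, so that each $j_l$ has a good link to a *parent* in $\mathsf S\cup\{j_1,\dots,j_{l-1}\}$. We prove the claim for $x\ne0$ in six steps.

**Step 1: Normal states and exchanges.** A rational vector in $H$ is in *normal state* $(B,g,y)$ if:

- all eight midpoints have a common value $b$;
- two registers hold $B>0$ and $g>0$ with $B\in\mathbb Dg$, and the others are empty;
- $y$ is the vector obtained by replacing all beliefs in $\mathsf S$ by $b$.

Updates between nodes outside $\mathsf S$ act on $y$ and leave $B,g$ unchanged.

A number is *available from* $\sigma$ if it equals $m2^{-k}\sigma$ for integers with $h\ge0$, $|m|<2^h$ and $k\ge3h+3$. We shall use the following fact.

(F) For any positive integer $Q$, each coset of $Q\mathbb Dg$ in $\mathbb Dg$ contains arbitrarily small numbers available from $g$.

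Indeed, for every $k$, the numbers $m2^{-k}g$ with $0\le m<Q$ meet all cosets.

A *signal* is a sum $t=t_1+t_2$, where $t_1$ is available from $B$ and $t_2$ from $g$. Given a link $\{s,j\}$ with $s\in\mathsf S$ and $j\notin\mathsf S$, an *exchange with signal $t$* is the following schedule.

1. By mixing with empty registers and erasing, place $B/2$ and $g/2$ in registers not containing $s$. Label $s$ as the first node of its pair.
2. Mix each of these two registers with an empty one. This leaves $B/4$, $g/4$, and a copy of each.
3. By Lemma 1(ii), turn the copies into $2t_1$ and $2t_2$, placing the first in the register of $s$. Mix the two results, so that $x_s=b+t$. At most seven registers are needed.
4. Update $\{s,j\}$, and apply Lemma 1(iv) to the registers holding $B/4$ and $g/4$.

The result is a normal state with contents $B/32$ and $g/32$. The vector $y$ changes by
$$y_j\mapsto y_j-\phi,\qquad b\mapsto b+\phi/16,\qquad\phi=\theta(y_j-b-t).\tag{3}$$

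Just before the reset, the register of $s$ holds $t+\phi/2$. In a *recorded* exchange, we apply Lemma 1(iii) at that moment to this register and the one holding $g/4$, and then reset. Since $t\in\mathbb Dg$, the new value $g^+$ satisfies
$$\mathbb Dg^+=\mathbb Dg+\mathbb D\phi.\tag{4}$$
Recording may make $g$ extremely small. It does not alter the effect of the exchange on $B$ or $y$.

**Step 2: Charging.** Fix $\varepsilon>0$, to be chosen in Step 6. By Lemma 3, a schedule brings $x$ arbitrarily close in direction to $\pm r_{ij}$, with $i,j\in\mathsf S$. Take $(i,j)$ as a register and erase the others. Mix it with an empty register and reset. This yields a normal state with
$$g=B,\qquad\|y\|_\infty\le\varepsilon B .$$

**Step 3: Reading.** Let $R_0$ be the empty procedure. Let $R_l$ consist of $R_{l-1}$, then an update between $j_l$ and its parent, then $R_{l-1}$ again. When the parent lies in $\mathsf S$, the middle update is a recorded exchange with signal zero.

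Run $R_J$, and let $\Lambda$ be the final module $\mathbb Dg$. By (4), it contains every recorded flow. Hence $b$ is constant modulo $\Lambda$ throughout the run.

We show by induction that, at the start and at the end of each block $R_l$,
$$y_{j_1}\equiv\dots\equiv y_{j_l}\equiv b\pmod\Lambda .$$
The two blocks $R_{l-1}$ give the assertion for $j_1,\dots,j_{l-1}$, and they do not touch $j_l$. Let $\phi$ be the flow in the middle update. If the parent is in $\mathsf S$, then $\phi$ is recorded. Otherwise, the parent's belief is congruent to $b$ both before and after that update. In either case $\phi\in\Lambda$.

Before the middle update, $y_{j_l}$ differs from the parent's belief by $\phi/\theta$, which lies in $\Lambda$ because the link is good. The update then changes $y_{j_l}$ by $-\phi$. This completes the induction.

All entries of $y$ are now congruent modulo $\mathbb Dg$, and they sum to zero. Consequently,
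$$y\in(n^{-1}\mathbb Dg)^n.\tag{5}$$

**Step 4: Dividing by $n$.** By (C1), there is $N\ge1$ with $1/n\in q^{-N}\mathbb D$. Assumption 2 provides a negative link $\{s,v\}$ with $s\in\mathsf S$. Since $y_v-b\in\mathbb Dg$, fact (F) provides a signal $t$ with
$$|t|\le\varepsilon B,\qquad y_v-b-t\in g+q\mathbb Dg .$$

Perform a recorded exchange with this signal, updating $\{s,v\}$ exactly $N$ times instead of once. By (1), the total flow is $\phi=-\frac12(z^N-1)(y_v-b-t)$. Since $z=(q+2p)/q$, we have
$$q^N\phi/g\in\mathbb D,\qquad q^N\phi/g\equiv-\tfrac12(2p)^N\pmod{q\mathbb D}.$$
This number is invertible modulo $q\mathbb D$, and hence modulo $q^N\mathbb D$. By (4), $\mathbb Dg^+=q^{-N}\mathbb Dg$.

Steps 3 and 4 use a fixed number of exchanges and outside updates. Together with (5), this shows that the new state satisfies
$$y\in(\mathbb Dg)^n,\qquad\|y\|_\infty\le C\varepsilon B,\tag{6}$$
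where $C$ does not depend on $x$ or $\varepsilon$.

**Step 5: Sweeping.** For the moment, allow arbitrary rational signals in (3).

To give an outside node $j$ a target value $\tau$, it suffices to give its parent the value $y_j+(\tau-y_j)/\theta$ and update their link. If the parent lies in $\mathsf S$, a signal does this. Otherwise we apply the same rule to the parent.

The resulting procedure uses one exchange, followed by the remaining links on the path from $\mathsf S$ to $j$. All targets, and the signal, are $\mathbb D$-linear in $(y,\tau)$, because the links are good. Each flow is the difference between an old value and a target. The new $y$ is therefore $\mathbb D$-linear in $(y,\tau)$ as well.

Apply this procedure with target zero to $j_J,j_{J-1},\dots,j_1$ in turn. A node that has been treated is not touched again. At the end, all outside entries vanish, and so does $b$, because $y\in H$. The $J$ required signals form a vector $Ky$, where $K$ is a fixed matrix over $\mathbb D$.

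A *sweep* is this same sequence of unrecorded exchanges and outside updates, performed with any signal vector $t$. Its final $y$ is a rational linear function of $(y,t)$ that vanishes when $t=Ky$. It therefore equals $F(t-Ky)$ for a fixed rational matrix $F$.

**Step 6: Termination.** It remains to reach a state in which $Ky$ consists of actual signals.

A sweep divides both $B$ and $g$ by $32^J$. Scaling the belief vector does not affect the claim, so we rescale before each sweep to have $g=1$. Then $B\in\mathbb D$ is constant. By (6), the vector $\xi=Ky$ starts in $\mathbb D^J$. It evolves by
$$\xi^+=A(t-\xi),\qquad A=32^JKF.\tag{7}$$

Choose $Q=2^\gamma Q_0$, with $\gamma\ge1$ and $Q_0$ odd, such that $QA$ is an integer matrix. We always take $t\equiv\xi\pmod{Q\mathbb D^J}$, which keeps $\xi$ in $\mathbb D^J$. Fix an integer $h_0\ge5J$ with
$$2^{h_0}\ge2^{3\gamma+5}Q(1+\|A\|_\infty).$$

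For $h\ge h_0$ and $\sigma\in\{B,1\}$, every element of $2^{-4h}\sigma\mathbb Z$ of modulus less than $2^{-3h}\sigma$ is available throughout a sweep. Indeed, after $i<J$ exchanges the source is $2^{-5i}\sigma$, and $4h-5i\ge3h+3$.

None of $C,K,h_0$ depends on $\varepsilon$. We choose $\varepsilon$ so that initially $\|\xi\|_\infty\le2^{-3h_0-1}B$.

*First stage.* Suppose that $\|\xi\|_\infty\le2^{-3h-1}B$ with $h\ge h_0$. Round each entry of $\xi$ toward zero in $2^{-4h}B\mathbb Z$. Using (F), add a correction of modulus at most $2^{-4h}B$ that restores the required congruence. For these signals, (7) gives
$$\|\xi^+\|_\infty\le2\|A\|_\infty2^{-4h}B\le2^{-3(h+1)-1}B .$$
Since $B$ is constant, finitely many repetitions give $\|\xi\|_\infty\le2^{-3h_0-1}$.

*Second stage.* Suppose that
$$\|\xi\|_\infty\le2^{-3h-1},\qquad\xi\in2^{-d}\mathbb Z^J,\qquad h\ge h_0.\tag{8}$$
If $d\le4h$, the entries of $\xi$ are available from $g$. The sweep with $t=\xi$ gives $y=0$.

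If $d>4h$, choose $t\in2^{-4h}\mathbb Z^J$ congruent to $\xi$ modulo $Q\mathbb D^J$, with $\|t-\xi\|_\infty\le Q2^{-4h}$. This is possible because each coset meets $2^{-4h}\mathbb Z$ in a progression of step $Q_02^{-4h}$. We have $\|t\|_\infty<2^{-3h}$, so these signals are available. Moreover, $t-\xi\in Q_02^{-d}\mathbb Z^J$. Hence
$$\xi^+\in2^{-d-\gamma}\mathbb Z^J,\qquad\|\xi^+\|_\infty\le\|A\|_\infty Q2^{-4h}\le2^{-3(h+\gamma)-1}.$$

Thus (8) holds again with $(d+\gamma,h+\gamma)$, and $d-4h$ has decreased by $3\gamma$. After finitely many sweeps, $d\le4h$, and the next sweep gives $y=0$. Erasing the two remaining registers gives $x=0$. ∎

### D. Proof of Theorem 2

Assume (i), and extend the sixteen friends to a maximal set $\widetilde{\mathsf S}$ of mutual friends. Its complement is nonempty by Assumption 1. By maximality and completeness, each outside node has an enemy in $\widetilde{\mathsf S}$.

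If some outside node also has a friend there, then Assumption 2(a) holds for a suitable sixteen-element subset. Otherwise, every link leaving $\widetilde{\mathsf S}$ is negative. Since $\mathsf G$ is not strongly balanced, two outside nodes must be enemies, and Assumption 2(b) holds. This proves (ii).

Theorem 1 with $\beta=1/n$ shows that (ii) implies (iii). Clearly (iii) implies (iv), and (iv) implies (i) by Proposition 1. ∎

### E. Proof of Theorem 3

Clearly (ii) implies (i), and (i) implies (iii) by Proposition 1. Assume (iii). Let $\{u,v\}$ be the negative link, and let $\mathsf S$ consist of sixteen other nodes. Give every outside node a parent in $\mathsf S$.

We follow Part C, using only blocks whose matrices are rational. Steps 1, 3, 5 and 6 now involve only positive links. It remains to replace Lemma 3 and Step 4.

*Charging by positive links.* Every set of at least three nodes is connected by positive links, so we may average over it in the limit. Choose a node with nonzero belief and average all the others.

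Put $k=\lfloor n/2\rfloor$. Take disjoint $k$-element sets $T_+,T_-$, both meeting $\mathsf S$, with the chosen node in $T_+$. After averaging over $T_+$, these sets carry constant values $s_+\ne s_-$. If $n$ is even, then $s_+=-s_-$.

If $n$ is odd, let $o$ be the remaining node, so that $k(s_++s_-)+x_o=0$. Average $o$ together with one node from each set, and then average over each set. This multiplies $s_+-s_-$ by $1-1/k$, and it multiplies $x_o$ by $(1-1/k)/3$. Repetition therefore sends $x_o/(s_+-s_-)$ to zero.

In either case, scalar multiples of positive schedules bring $x$ arbitrarily close to $\mathbf 1_{T_+}-\mathbf 1_{T_-}$. Choose $i\in T_+\cap\mathsf S$ and $j\in T_-\cap\mathsf S$. Averaging all other nodes leaves $r_{ij}$, as Step 2 requires.

*Dividing by $n$.* Regard $(u,v)$ as a ninth register. It can be mixed with any other register. It can also be erased, because a straight mixing followed by a crossed mixing empties both registers involved. The negative update multiplies its content by $z$ and fixes its midpoint.

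By moving a content into the ninth register, updating, and moving it back, we obtain $t\mapsto zt/4$. Together with Lemma 1(i), this lets us multiply the ratio $t/w$ by $z$ and add $\pm1$ to it. Each of these operations multiplies $w$ by a power of two.

By (iii), there are $f\in\mathbb Z[X]$ and $l\ge0$ with $f(z)=2^l/n$. Erase all registers except those holding $B$ and $g$. Horner's rule now turns $g$ into $2^{-l'}g/n$ for some integer $l'$. Then reset the eight registers of $\mathsf S$.

On every input, this block multiplies the two retained contents by fixed rational numbers and erases the others. It acts on midpoints by dyadic averaging and fixes all remaining beliefs. Its matrix is therefore rational, even if $\beta$ is not.

The new entries of $y$ are dyadic convex combinations of the old entries, and $\mathbb Dg^+=n^{-1}\mathbb Dg$. Hence (5) again gives (6), and the rest of Part C applies. ∎

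### F. Proof of Theorem 4

Write $\overline W=W-U$, so that $\overline{W_2W_1}=\overline W_2\,\overline W_1$. Let $M_k$ be the product of the first $k$ random updates. By the theorem of Furstenberg and Kesten (1960), almost surely
$$\frac1k\log\|\overline M_k\|\longrightarrow\lambda(\alpha,\beta):=\inf_{l\ge1}\frac1l\,\mathbb E\log\|\overline M_l\|\in[-\infty,\infty).\tag{9}$$

**Step 1.** We first show that $\lambda>0$ implies divergence. Fix a sample path satisfying (9), and let $v_k$ be a unit leading right singular vector of $\overline M_k$. By the Borel–Cantelli lemma on bounded sets, almost every $x^0$ satisfies $|v_k'x^0|\ge k^{-2}$ for all large $k$. For these initial values, $|\overline M_kx^0|\to\infty$.

By Fubini's theorem, it now suffices to show that $\mathcal B=\{\beta>0:\lambda(1/2,\beta)\le0\}$ has finite measure.

**Step 2.** Treat $\beta$ as an indeterminate. Let $\rho$ be the least rank of $\overline W$ over $\mathbb Q(\beta)$, among all schedules. We have $\rho\ge1$, since otherwise setting $\beta=0$ would give a positive schedule equal to $U$.

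Fix a negative link $e$. By Lemma 2, a schedule of least rank can be prolonged to a schedule $W_0$ with $r_e'\overline W_0\ne0$. The rank is still $\rho$. Using the Smith normal form, write $\overline W_0=YZ$, where $Y$ and $Z$ are matrices over $\mathbb Q[\beta]$ of sizes $n\times\rho$ and $\rho\times n$. Put $w=Y'r_e\ne0$.

The transpose of a schedule is its reversal, so $X=W_0'W_e^NW_0$ is a schedule. It satisfies $\overline X=Z'C_NZ$, where $C_N=Y'W_e^NY$. By (1),
$$\det C_N=\det(Y'Y)+\tfrac12(z^N-1)\,w'\operatorname{adj}(Y'Y)\,w .$$
The polynomial $w'\operatorname{adj}(Y'Y)w$ is positive at every real $\beta$ where $Y$ has full rank and $w\ne0$. We can therefore fix $N$ so that $\det C_N$ is nonconstant.

Suppose that a schedule $W$ contains $m\ge1$ disjoint copies of $X$. Then
$$\overline W=L\,C_NT_1C_N\cdots T_{m-1}C_N\,R$$
for polynomial matrices $L,T_i,R$ of sizes $n\times\rho$, $\rho\times\rho$ and $\rho\times n$. Every minor of order $\rho$ is divisible by $(\det C_N)^m$. One such minor is nonzero, by the definition of $\rho$. Hence some entry of $\overline W$ has degree at least $m/\rho$.

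By the strong law of large numbers, there is a constant $\nu>0$ such that, almost surely, $\overline M_k$ has an entry of degree at least $\nu k$ for all large $k$.

**Step 3.** We use the following theorem of Pólya (1928). If a real polynomial $f$ has degree $d\ge1$ and leading coefficient of modulus at least one, then $\{s\in\mathbb R:|f(s)|\le T\}$ has measure at most $4T^{1/d}$.

The entries of $n2^k\overline M_k$ have integer coefficients. Almost surely, for large $k$, the set $\mathcal B_k=\{\beta:\|\overline M_k\|\le2^k\}$ therefore has measure at most $4(n4^k)^{1/(\nu k)}$.

By (9) and Fubini's theorem, almost surely $\mathcal B$ is contained in $\liminf_k\mathcal B_k$ up to a null set. Fatou's lemma bounds its measure by $4^{1+1/\nu}$. ∎

### G. Proofs of Theorem 5 and Proposition 2

Formula (9) holds for every $\alpha$. It expresses $\lambda$ as an infimum of continuous functions with values in $[-\infty,\infty)$. Hence $\mathcal A=\{\lambda<0\}$ is open, and beliefs almost surely converge exponentially fast on this set.

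If a schedule equals $U$, then $\lambda=-\infty$. By Theorem 1, $\mathcal A$ contains $(1/2,\,2^l/q)$ whenever $l\ge0$ and $q$ is an odd multiple of the odd part of $n$. The reciprocals $q/2^l$ are dense in $(0,\infty)$, and so are these strengths. This proves Theorem 5.

In Proposition 2, the graph contains a negative triangle and so is not strongly balanced. By Theorem 2, it reaches exact agreement at some parameter pair.

Ignore clipping for the moment. All one-sided and two-sided updates fix $\mathbf 1$, so they act on $\mathbb R^n/\operatorname{span}(\mathbf 1)$. A schedule equal to $U$, performed with two-sided updates, has positive probability. The preceding argument shows that the Lyapunov exponent on the quotient is negative on a nonempty open set of parameters.

For these parameters, $\sum_k\mathfrak X(k)\le\zeta\,\mathfrak X(0)$, where $\zeta$ is almost surely finite and does not depend on $x^0$. Each update moves a belief by at most $\max(1,\beta)\mathfrak X(k)$. If $x^0$ is sufficiently close to zero, then with probability at least $1/2$ the beliefs remain in $[-1/2,1/2]$ and converge to a common limit. On this event, clipping never acts. ∎

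## References

Altafini, C. (2013). Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automatic Control* 58.

Cartwright, D., F. Harary (1956). Structural balance: A generalization of Heider's theory. *Psychological Review* 63.

Coviello Gonzalez, M., M. Chrobak (2018). Towards a theory of mixing graphs: A characterization of perfect mixability. arXiv:1806.08875.

Davis, J. A. (1967). Clustering and structural balance in graphs. *Human Relations* 20.

Duarte, P., M. Durães, T. Graxinha, S. Klein (2025). Random 2D linear cocycles I: Dichotomic behavior. arXiv:2503.21050.

Furstenberg, H., H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31.

Hendrickx, J. M., G. Shi, K. H. Johansson (2015). Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Trans. Automatic Control* 60. arXiv:1302.6668.

Ko, C.-K., X. Gao (2009). On matrix factorization and finite-time average-consensus. *Proc. IEEE Conf. Decision and Control.*

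Paterson, M. S. (1970). Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49.

Pólya, G. (1928). Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*

Shi, G., C. Altafini, J. S. Baras (2019). Dynamics over signed networks. *SIAM Review* 61. arXiv:1706.03362.

Shi, G., A. Proutiere, M. Johansson, K. H. Johansson (2013). Randomized consensus with attractive and repulsive links. arXiv:1309.2574.

Shi, G., A. Proutiere, M. Johansson, J. S. Baras, K. H. Johansson (2016a). The evolution of beliefs over signed social networks. *Operations Research* 64. arXiv:1307.0539.

Shi, G., B. Li, M. Johansson, K. H. Johansson (2016b). Finite-time convergent gossiping. *IEEE/ACM Trans. Networking* 24. arXiv:1206.0992.

Thies, W., J. P. Urbanski, T. Thorsen, S. Amarasinghe (2008). Abstraction layers for scalable microfluidic biocomputing. *Natural Computing* 7.
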